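\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\sep}{\mathrm{sep}}

\begin{document}

\title{A second-moment proof of quantum data hiding over noisy channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A data-hiding code delivers a message that its receivers can read with a joint measurement, but not with local operations and classical communication. Lupo, Wilde, and Lloyd showed that a finite-dimensional broadcast channel which takes the maximally mixed state to the maximally mixed state can hide bits at the rate $\chi-\log d_+-\log\gamma$. Here $\chi$ is the Holevo information of the uniform input ensemble, $d_+$ is the largest dimension held by a receiver, and $\gamma$ is a second-moment parameter of the channel. We give a short, self-contained proof. Security follows from the second moment of one random polynomial and a count of its monomials. The argument needs no nets, tail bounds, entropy estimates, or quasi-measurements. With a definition of $\gamma$ that extends the original one, the same proof covers every finite-dimensional broadcast channel with a fixed number of receivers.
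\end{abstract}

\section{Introduction}

Two people who hold the parts of a classical record can learn all of it by talking to each other. For a quantum record this fails. Terhal, DiVincenzo, and Leung found bipartite states that a joint measurement distinguishes perfectly, although local operations and classical communication (LOCC) can hardly tell them apart \cite{TDL01,DLT02}. This effect is called quantum data hiding. It was soon extended to many parties \cite{EW02}, and Hayden, Leung, Shor, and Winter showed that random encodings can hide an amount of data proportional to the number of qubits distributed \cite{HLSW04}.

Lupo, Wilde, and Lloyd \cite{LWL16} asked how much of this survives when the systems are distributed through a noisy channel. They defined the bit-hiding capacity and, as their main result, bounded it from below for \emph{mictodiactic} channels, those whose output is maximally mixed when the input is. We know of no other proof of their bound. The recent analysis of noisy hiding in \cite{LQXML26} treats pairs of states and an observer confined to one subsystem, and does not give this rate.

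The hard part of the bound is security, since the receivers may choose their measurement after seeing the code. The proof in \cite{LWL16} controls the probability of one outcome from below by Maurer's tail bound \cite{M03} and from above by a Chernoff bound. Nets and a continuity estimate for the entropy then give a bound on a mutual information, uniformly over projective product measurements. Pinsker's inequality turns this into a bound on a trace distance. Finally, an adaptation of the quasi-measurements of \cite{DFHL13} leads to general separable measurements. Yet the channel enters this whole chain only through two moments. \emph{Can security be read off from these moments directly?}

We show that it can, by means of two observations. The first is that outcome probabilities need only be bounded from below. If every outcome is at least $m$ times as likely under one state as under another, the two distributions are within $2(1-m)$ of each other. This condition is linear in the measurement operator, so it passes at once from product vectors to all separable measurements. The second observation is the elementary relation
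\begin{equation}\label{key}
e^{-u}\le 1-u+\frac{u^2}{2}=\Bigl|1-\frac{1+\mathrm{i}}{2}\,u\Bigr|^2\qquad(u\ge0).
\end{equation}
It lets us control the worst product vector by the supremum of $|F|^2$, where $F$ is a random polynomial in the local coordinates of the vector. By the Cauchy--Schwarz inequality, taking this supremum costs at most a factor equal to the number of monomials of $F$.

Several ingredients are borrowed. Testing a hiding code on product vectors goes back to \cite{HLSW04}, and the choice of ensemble and its two moments come from \cite{LWL16}. The inequality in \eqref{key} underlies Maurer's bound and Oliveira's lower-tail estimates for quadratic forms \cite{O16}. Bounding a supremum by a moment times a dimension is the method of Barvinok \cite{B02}, and Harrow \cite[Sec.~3]{H13} used moments and the symmetric subspace to remove nets from arguments about random states. The code has the usual wiretap form \cite{D05}, and our decoding argument is that of Holevo \cite{H98}; see also \cite{HJSWW96,SW97}. Our contribution is the security argument, Proposition~\ref{hide}.

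We first fix notation and recall the definition of the capacity. We then state and prove the bound, for two receivers and afterwards for several. The proof never uses the mictodiactic condition, so we state the result for all finite-dimensional channels.

\section{Preliminaries}

All Hilbert spaces are finite-dimensional, $\log$ is to base two, and $S(\rho)=-\Tr\rho\log\rho$. A broadcast channel $\N_{A\to BC}$ is a completely positive, trace-preserving map from a system of dimension $d_A$ to two systems of dimensions $d_B$ and $d_C$. We write $\psi=|\psi\rangle\langle\psi|$ for a uniformly random pure state of $A$. Its first two moments are \cite[Prop.~6]{H13}
\begin{equation}\label{haar}
\E\,\psi=\pi\equiv\frac{I}{d_A},\qquad
\E\,\psi\otimes\psi=\frac{2P_{\mathrm{sym}}}{d_A(d_A+1)},
\end{equation}
where $P_{\mathrm{sym}}$ projects onto the symmetric subspace.

A \emph{product vector} is a vector $|\phi\rangle=|b\rangle\otimes|c\rangle$, not necessarily normalized. A measurement $\{E_y\}$ is \emph{separable} if each $E_y$ is a sum of operators $|\phi\rangle\langle\phi|$ with $\phi$ a product vector. For a Hermitian operator $\Delta$, put
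\begin{equation}
\|\Delta\|_{\sep}=\sup_{\{E_y\}\ \text{separable}}\ \sum_y|\Tr E_y\Delta|.
\end{equation}
An LOCC measurement has product Kraus operators, whatever the number of rounds, and is therefore separable. Regarding it as a channel $\mathcal{M}$ with classical output, we have
\begin{equation}\label{locc}
\|\mathcal{M}(\Delta)\|_1\le\|\Delta\|_{\sep}.
\end{equation}

\section{Quantum data hiding capacity}

We use the definitions of \cite{LWL16}.

\begin{definition}[Bit-hiding protocol]
Input states $\rho(1),\dots,\rho(M)$ on $A^n$ and a measurement $\{\Lambda^x\}$ on $B^nC^n$ form an $(n,M,\delta,\varepsilon)$ protocol for $\N_{A\to BC}$ if two conditions hold.
\begin{itemize}
\item \emph{(Correctness)} $\frac1M\sum_x\Tr\bigl[\Lambda^x\N^{\otimes n}(\rho(x))\bigr]\ge1-\delta$.
\item \emph{(Security)} Each LOCC measurement $\mathcal{M}$ between $B^n$ and $C^n$ admits a state $\omega$ with
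$\frac1M\sum_x\bigl\|\mathcal{M}\bigl(\N^{\otimes n}(\rho(x))-\omega\bigr)\bigr\|_1\le\varepsilon$.
\end{itemize}
\end{definition}

\begin{definition}[Bit-hiding capacity]
The capacity $\kappa(\N)$ is the supremum of the rates $R$ with the following property: given $\delta,\varepsilon,\zeta\in(0,1)$, an $(n,M,\delta,\varepsilon)$ protocol with $\log M\ge n(R-\zeta)$ exists for all large $n$.
\end{definition}

\section{Lower bound on quantum data hiding capacity}

\begin{theorem}\label{main}
Let $\N_{A\to BC}$ be a finite-dimensional broadcast channel. Put $d_+=\max\{d_B,d_C\}$ and
\begin{equation}
\chi(\N)=S(\N(\pi))-\E\,S(\N(\psi)),
\end{equation}
and let $\gamma$ be the least number such that
\begin{equation}\label{gamma}
\E\,\N(\psi)\otimes\N(\psi)\le\gamma\,\N(\pi)\otimes\N(\pi).
\end{equation}
Then
\begin{equation}\label{rate}
\kappa(\N)\ge\chi(\N)-\log d_+-\log\gamma,
\end{equation}
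even if security is required against all separable measurements.
\end{theorem}

For a mictodiactic channel, $\N(\pi)\otimes\N(\pi)=I/(d_Bd_C)^2$. Equations \eqref{haar} and \eqref{gamma} then give
\begin{equation}\label{gammaLWL}
\gamma=\frac{2d_B^2d_C^2}{d_A(d_A+1)}\,\bigl\|(\N\otimes\N)(P_{\mathrm{sym}})\bigr\|_\infty ,
\end{equation}
so in this case \eqref{rate} is exactly \cite[Theorem~3]{LWL16}. For every channel,
\begin{equation}
1\le\gamma\le\frac{2d_A}{d_A+1}<2 .
\end{equation}
The lower bound follows by taking the trace of \eqref{gamma}, and the upper bound by applying $\N\otimes\N$ to $P_{\mathrm{sym}}\le I$.

For an example that need not be mictodiactic, take $d_B=d_C=d$, $d_A=d^2$, and $\N(X)=pX+(1-p)\Tr(X)\,\tau$, with $p\in[0,1]$ and $\tau$ any state. The standard bounds on the entropy of a mixture give $S(\N(\pi))\ge2p\log d+(1-p)S(\tau)$ and $S(\N(\psi))\le1+(1-p)S(\tau)$. Hence $\kappa(\N)\ge(2p-1)\log d-2$.

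\subsection{Proof of Theorem \ref{main}}

Write $\chi=\chi(\N)$, and let $R$ be the right-hand side of \eqref{rate}. We may assume $R>0$. Fix $0<\eta<R/4$ and set
\begin{equation}\label{sizes}
K=\bigl\lceil(\gamma d_+)^n\,2^{n\eta}\bigr\rceil,\qquad
M=\bigl\lceil2^{n(R-4\eta)}\bigr\rceil,\qquad\text{so that}\quad
MK\le4\cdot2^{n(\chi-3\eta)}.
\end{equation}
For $x=1,\dots,M$ and $k=1,\dots,K$, draw independent states $\Psi_{x,k}$, each a tensor product of $n$ independent copies of $\psi$. Message $x$ is encoded as
\begin{equation}
\rho(x)=\frac1K\sum_{k=1}^K\Psi_{x,k}.
\end{equation}
The outputs $\sigma_{x,k}=\N^{\otimes n}(\Psi_{x,k})$ are independent and identically distributed. Since $0\le X\le Y$ implies $X^{\otimes n}\le Y^{\otimes n}$, they satisfy
\begin{equation}\label{moments}
\E\,\sigma_{x,k}=\omega\equiv\N(\pi)^{\otimes n},\qquad
\E\,\sigma_{x,k}\otimes\sigma_{x,k}\le\gamma^n\,\omega\otimes\omega .
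\end{equation}
We show that this random code is correct on average, and then that it is secure on average.

\subsubsection{Correctness}

This step is ordinary random coding below the Holevo information, and we follow \cite{H98}. The receivers decode the whole pair $a=(x,k)$.

Put $S_0=S(\N(\pi))$ and $S_1=\E\,S(\N(\psi))$. Let $P_a$ be the spectral projector of $\sigma_a$ for eigenvalues at least $2^{-n(S_1+\eta)}$. Let $\Pi$ be the spectral projector of $\omega$ for eigenvalues at most $2^{-n(S_0-\eta)}$. Then $\Tr P_a\le2^{n(S_1+\eta)}$, and so
\begin{equation}\label{cross}
\Tr[\omega\,\Pi P_a\Pi]\le2^{-n(\chi-2\eta)} .
\end{equation}
Moreover, as $n\to\infty$,
\begin{equation}\label{lln}
\E\Tr[\sigma_a(I-P_a)]\to0,\qquad\Tr[\omega(I-\Pi)]\to0 .
\end{equation}
To see this, draw $\psi$ and then an eigenvector of $\N(\psi)$ with probability equal to its eigenvalue $\lambda$. The variable $-\log\lambda$ has mean $S_1$. The first quantity in \eqref{lln} is the probability that the average of $n$ independent copies of it exceeds $S_1+\eta$, which vanishes by the law of large numbers. The second limit follows in the same way from the eigenvalues of $\N(\pi)$.

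Define
\begin{equation}
T=\sum_a\Pi P_a\Pi,\qquad\Lambda_a=T^{-1/2}P_aT^{-1/2},
\end{equation}
with the inverse taken on the support of $T$. Since $T^{-1/2}=\Pi T^{-1/2}\Pi$, we have $\sum_a\Lambda_a\le I$.

Let $v$ be a unit vector in the range of $P_a$, and put $|w\rangle=\Pi|v\rangle$. Then $|v\rangle\langle v|\le P_a$, so $|w\rangle\langle w|\le T$ and $w$ lies in the support of $T$. The scalar inequalities $s^2\ge2s-1$ and $2s^{-1/2}\ge3-s$ (the latter for $s>0$) give
\begin{equation}
\langle v|\Lambda_a|v\rangle
\ge\langle w|T^{-1/2}|w\rangle^2
\ge2\langle w|T^{-1/2}|w\rangle-1
\ge\langle v|(3\Pi-T)|v\rangle-1 .
\end{equation}
As $\Pi P_a\Pi\le I$, it follows that
\begin{equation}
1-\langle v|\Lambda_a|v\rangle\le\langle v|Q_a|v\rangle,\qquad
Q_a\equiv3(I-\Pi)+\sum_{a'\ne a}\Pi P_{a'}\Pi\ \ge0 .
\end{equation}
Apply this to the eigenvectors of $\sigma_a$ in the range of $P_a$, and bound the error by $1$ for the others. This yields
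\begin{equation}
1-\Tr[\Lambda_a\sigma_a]\le\Tr[\sigma_a(I-P_a)]+\Tr[\sigma_aQ_a].
\end{equation}
The operator $Q_a$ is independent of $\sigma_a$, so $\E\Tr[\sigma_aQ_a]=\E\Tr[\omega Q_a]$.

Decode the message with $\Lambda^x=\sum_k\Lambda_{x,k}$, adding the remainder $I-\sum_a\Lambda_a$ to $\Lambda^1$. By \eqref{sizes}, \eqref{cross} and \eqref{lln}, the average error probability $\delta_n$ of the code satisfies
\begin{equation}\label{correct}
\E\,\delta_n\le o(1)+MK\,2^{-n(\chi-2\eta)}\longrightarrow0 .
\end{equation}

\subsubsection{Security}

We need one elementary fact, a consequence of the Cauchy--Schwarz inequality that is proved in the Appendix. If $F$ is a linear combination of $L$ fixed functions on a set $\Omega$, with square-integrable random coefficients, then
\begin{equation}\label{dim}
\E\sup_{\phi\in\Omega}|F(\phi)|^2\le L\,\sup_{\phi\in\Omega}\E|F(\phi)|^2 .
\end{equation}

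\begin{proposition}\label{hide}
Let $\sigma_1,\dots,\sigma_K$ be independent random states on $\mathbb{C}^{D_B}\otimes\mathbb{C}^{D_C}$ with $\E\,\sigma_k=\omega$ and $\E\,\sigma_k\otimes\sigma_k\le\Gamma\,\omega\otimes\omega$. Then $\bar\sigma=\frac1K\sum_k\sigma_k$ satisfies
\begin{equation}
\E\,\|\bar\sigma-\omega\|_{\sep}\le4\sqrt{\frac{\Gamma\,(D_B+D_C)\ln(K+1)}{K}} .
\end{equation}
\end{proposition}

\begin{IEEEproof}
Let $\Omega$ be the set of product vectors with $\langle\phi|\omega|\phi\rangle=1$, and put
\begin{equation}
m=\inf_{\phi\in\Omega}\langle\phi|\bar\sigma|\phi\rangle .
\end{equation}
Then $\langle\phi|\bar\sigma|\phi\rangle\ge m\langle\phi|\omega|\phi\rangle$ for every product vector: this is trivial if $\langle\phi|\omega|\phi\rangle=0$, and follows by rescaling otherwise. By linearity, the outcome distributions $p_y=\Tr E_y\bar\sigma$ and $q_y=\Tr E_y\omega$ of any separable measurement obey $p_y\ge mq_y$. In particular $m\le1$. Since $\sum_y|p_y-q_y|=2\sum_y\max\{q_y-p_y,0\}$, we obtain
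\begin{equation}\label{onesided}
\|\bar\sigma-\omega\|_{\sep}\le2(1-m).
\end{equation}

To estimate $m$, fix $t>0$ and define
\begin{equation}
F(\phi)=\prod_{k=1}^K\Bigl(1-\frac{1+\mathrm{i}}{2}\,tX_k(\phi)\Bigr),\qquad
X_k(\phi)=\langle\phi|\sigma_k|\phi\rangle\ge0 .
\end{equation}
By \eqref{key}, $|F(\phi)|^2\ge e^{-tK\langle\phi|\bar\sigma|\phi\rangle}$, so $\sup_\Omega|F|^2\ge e^{-tKm}$. For each fixed $\phi\in\Omega$, the variables $X_k(\phi)$ are independent, with mean $1$ and second moment at most $\Gamma$. The equality in \eqref{key} therefore gives
\begin{equation}
\E|F(\phi)|^2\le\bigl(1-t+\Gamma t^2/2\bigr)^K\le e^{-tK+\Gamma t^2K/2}.
\end{equation}

Now write $|\phi\rangle=|b\rangle\otimes|c\rangle$. The coordinates of $b$ and $c$, together with their complex conjugates, are $2(D_B+D_C)$ variables, and $X_k$ has degree at most one in each. Thus $F$ has degree at most $K$ in each. It is a linear combination of
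\begin{equation}
L=(K+1)^{2(D_B+D_C)}
\end{equation}
monomials, with bounded random coefficients. Jensen's inequality and \eqref{dim} give
\begin{equation}
e^{-tK\,\E m}\le\E\,e^{-tKm}\le\E\sup_\Omega|F|^2\le L\,e^{-tK+\Gamma t^2K/2}.
\end{equation}
Taking logarithms and choosing $t=\sqrt{2\ln L/(\Gamma K)}$, we find
\begin{equation}
1-\E\,m\le\frac{\ln L}{tK}+\frac{\Gamma t}{2}=\sqrt{\frac{2\Gamma\ln L}{K}} .
\end{equation}
Together with \eqref{onesided}, this is the claim.
\end{IEEEproof}

Returning to the code, put $\varepsilon_n=\frac1M\sum_x\|\N^{\otimes n}(\rho(x))-\omega\|_{\sep}$. By \eqref{moments}, the proposition applies to each message, with $\Gamma=\gamma^n$, $D_B=d_B^n$ and $D_C=d_C^n$. Since $K\ge(\gamma d_+)^n2^{n\eta}$ and $\ln(K+1)=O(n)$,
\begin{equation}\label{secure}
\E\,\varepsilon_n\le4\sqrt{2\cdot2^{-n\eta}\ln(K+1)}\longrightarrow0 .
\end{equation}

For each $n$, choose a realization of the code for which $\delta_n+\varepsilon_n$ is at most its expectation. By \eqref{locc} it is an $(n,M,\delta_n,\varepsilon_n)$ protocol, and by \eqref{correct} and \eqref{secure} both parameters tend to zero. Its rate is at least $R-4\eta$, and $\eta$ can be taken arbitrarily small. This proves Theorem~\ref{main}. \hfill$\blacksquare$

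\subsection{Multipartite Generalization}

Let $\N$ have a fixed number $\ell$ of receivers, of dimensions $d_1,\dots,d_\ell$. Define $\chi(\N)$ and $\gamma$ as in Theorem~\ref{main}, and put $d_+=\max_jd_j$. Then \eqref{rate} holds with security against all fully separable measurements, and hence against LOCC among the $\ell$ receivers.

Indeed, a product vector now has $\ell$ factors, and the only change in the proof is the number of variables of $F$. The sum $D_B+D_C$ becomes $\sum_jd_j^n\le\ell d_+^n$, so the factor $2$ under the root in \eqref{secure} becomes $\ell$. For a mictodiactic channel, $\gamma$ is given by \eqref{gammaLWL} with $\prod_jd_j^2$ in place of $d_B^2d_C^2$. This recovers the multipartite bound of \cite{LWL16}.

\section{Discussion}

The proof accounts separately for the three terms of the rate. A joint measurement can identify about $2^{n\chi}$ codewords. Hiding one message uses up about $\gamma^nd_+^n$ of them. Here $\gamma^n$ bounds the relative second moment of an outcome probability, and $d_+^n$ is, up to a constant, the number of coordinates needed to describe a product vector.

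The uniform distribution was needed only to evaluate and bound $\gamma$. The same proof applies to any ensemble of input states, once $\pi$ is replaced by its mean and $\chi$ and $\gamma$ are computed for that ensemble.

Lupo, Wilde, and Lloyd outlined an extension of their bound to general channels, conditional on two unproved statements and with an entropic quantity in place of $\gamma$. Theorem~\ref{main} gives an unconditional extension with the constant defined by \eqref{gamma}. It does not establish their entropic version. They also suggested that the term $\log\gamma$, which is always less than one bit, might be removable. We leave that question open.

\appendix[A dimension bound for random functions]

The following lemma is the inequality \eqref{dim}. It is a version, for random coefficients, of the familiar comparison between the supremum and the $L^2$ norm on a finite-dimensional space of functions; compare \cite[Theorem~1.2]{B02}.

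\begin{lemma}
Let $F=\sum_{j=1}^L\alpha_jf_j$, where the $f_j$ are fixed complex functions on a set $\Omega$ and the $\alpha_j$ are square-integrable complex random variables. Then $\E\sup_\Omega|F|^2\le L\sup_\Omega\E|F|^2$.
\end{lemma}

\begin{IEEEproof}
Choose a basis $Z_1,\dots,Z_r$ of the span of the $\alpha_j$ with $\E\,\overline{Z_j}Z_{j'}=\delta_{jj'}$. Then $r\le L$, and almost surely $F=\sum_{j=1}^rZ_jg_j$ for some fixed functions $g_j$. Orthonormality gives $\sum_j|g_j(\phi)|^2=\E|F(\phi)|^2$. By the Cauchy--Schwarz inequality, almost surely
\begin{equation}
|F(\phi)|^2\le\Bigl(\sum_{j=1}^r|Z_j|^2\Bigr)\,\E|F(\phi)|^2\qquad\text{for all }\phi\in\Omega .
\end{equation}
Take the supremum over $\phi$ and then the expectation, using $\E\sum_j|Z_j|^2=r$.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{TDL01}
B.~M. Terhal, D.~P. DiVincenzo, and D.~W. Leung, ``Hiding bits in Bell states,'' \emph{Phys. Rev. Lett.}, vol.~86, p.~5807, 2001.

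\bibitem{DLT02}
D.~P. DiVincenzo, D.~W. Leung, and B.~M. Terhal, ``Quantum data hiding,'' \emph{IEEE Trans. Inf. Theory}, vol.~48, no.~3, 2002; arXiv:quant-ph/0103098.

\bibitem{EW02}
T.~Eggeling and R.~F. Werner, ``Hiding classical data in multipartite quantum states,'' \emph{Phys. Rev. Lett.}, vol.~89, p.~097905, 2002.

\bibitem{HLSW04}
P.~Hayden, D.~Leung, P.~W. Shor, and A.~Winter, ``Randomizing quantum states: Constructions and applications,'' \emph{Commun. Math. Phys.}, vol.~250, pp.~371--391, 2004.

\bibitem{LWL16}
C.~Lupo, M.~M. Wilde, and S.~Lloyd, ``Quantum data hiding in the presence of noise,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, no.~6, 2016; arXiv:1507.06038.

\bibitem{LQXML26}
G.~Liu, C.~Qin, Z.~Xu, X.~Ma, and Z.-W. Liu, ``Can scrambling protect quantum state distinguishability under noise?'' arXiv:2606.02122, 2026.

\bibitem{M03}
A.~Maurer, ``A bound on the deviation probability for sums of non-negative random variables,'' \emph{J. Inequal. Pure Appl. Math.}, vol.~4, no.~1, art.~15, 2003.

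\bibitem{DFHL13}
F.~Dupuis, J.~Florjanczyk, P.~Hayden, and D.~Leung, ``Locking classical information,'' arXiv:1011.1612, 2010.

\bibitem{O16}
R.~I. Oliveira, ``The lower tail of random quadratic forms, with applications to ordinary least squares and restricted eigenvalue properties,'' arXiv:1312.2903, 2013.

\bibitem{B02}
A.~Barvinok, ``Estimating maximum by moments for functions on orbits,'' arXiv:math/0201020, 2002.

\bibitem{H13}
A.~W. Harrow, ``The church of the symmetric subspace,'' arXiv:1308.6595, 2013.

\bibitem{D05}
I.~Devetak, ``The private classical capacity and quantum capacity of a quantum channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~1, pp.~44--55, 2005.

\bibitem{H98}
A.~S. Holevo, ``The capacity of the quantum channel with general signal states,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~1, pp.~269--273, 1998.

\bibitem{HJSWW96}
P.~Hausladen, R.~Jozsa, B.~Schumacher, M.~Westmoreland, and W.~K. Wootters, ``Classical information capacity of a quantum channel,'' \emph{Phys. Rev. A}, vol.~54, p.~1869, 1996.

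\bibitem{SW97}
B.~Schumacher and M.~D. Westmoreland, ``Sending classical information via noisy quantum channels,'' \emph{Phys. Rev. A}, vol.~56, p.~131, 1997.

\end{thebibliography}

\end{document}
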